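# Adversarially Robust Linear Classification Reduces to Standard Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear models, no convex margin-based loss is calibrated with respect to the adversarial 0-1 loss, and no continuous one is consistent. This suggests that adversarial robustness needs learning algorithms of its own. We show that it does not. Any agnostic learner for linear models under the ordinary 0-1 loss can be converted into an agnostic learner under the $\ell_2$-adversarial 0-1 loss, with polynomial overhead and with no assumption on the distribution. The given learner is used as a black box and may output arbitrary, non-robust classifiers. The conversion preserves the dimension and the approximation factor. For inputs of bounded bit length it also preserves the perturbation radius exactly. A reduction in the opposite direction shows that the two problems are computationally equivalent. The construction injects Gaussian noise into the training data and exploits a dichotomy: either the resulting classifier is robust, or the noise that defeats it points toward the optimal linear model.

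**Keywords:** adversarial robustness, surrogate loss, agnostic learning, reduction

## 1 Introduction

An adversarially robust classifier must be correct on a whole ball around each test instance. The corresponding loss is hard to optimize, so in practice one replaces it by a surrogate and hopes that the robust risk decreases as well.

Bao, Scott and Sugiyama (2020) examined this hope for linear models and $\ell_2$-perturbations. They proved that convex margin-based losses are never calibrated for the robust loss, and they identified nonconvex losses that are. Calibration does not imply consistency here: without assumptions on the distribution, no continuous margin-based loss is consistent (Awasthi et al., 2021). Bao et al. also noted that the effect of other defenses, including noise injection, on the robust excess risk was unknown.

Behind these results is a more basic question: *can the tools of standard classification minimize the robust risk?* A surrogate loss is one way of turning the robust problem into a familiar one. We allow any efficient reduction, and obtain a positive answer.

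> Given any algorithm that competes with the best linear model under the ordinary 0-1 loss, one can compete with the best linear model under the robust 0-1 loss, at the same radius and with polynomial overhead.

The exact statement, for inputs of bounded bit length, is Corollary 8. It follows from Theorem 7, which covers every distribution on the unit ball. There the output is attacked at radius $r$ and the benchmark at a radius $\gamma>r$. The number of calls to the standard learner is independent of the dimension and polylogarithmic in $1/(\gamma-r)$, so the gap between the radii may be exponentially small.

The difficulty is that the given learner need not be proper. Kernel methods, for example, return nonlinear classifiers. Such a classifier can be accurate on every distribution we train it on and still err somewhere in every ball, on a set too small to find. Smoothing with Gaussian noise removes small sets of errors, but it consumes part of the radius. If the balls almost touch the optimal hyperplane, there is no radius to spare.

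Two observations resolve this. First, noise orthogonal to a good guess of the optimal weight vector is nearly harmless, and when training under such noise fails, the failure reveals a better guess. We cannot tell which new guess is the better one, so the list of guesses grows. Second, many well-separated guesses cannot all perform well unless a vote among their classifiers is already robust. The list can therefore be cut back to a fixed size after each halving of the error in the guess.

Sections 2 and 3 set up the problem, and Section 4 reviews earlier work. Section 5 introduces the surrogate loss used by the reduction. Sections 6 and 7 give the two directions of the equivalence, Section 8 gives examples, and Section 9 concludes. Full proofs are in the appendix.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal X$ for the closed unit ball of $\mathbb R^d$, $\mathbb S$ for the unit sphere, and $[n]=\{1,\dots,n\}$. Examples $(X,Y)$ follow an arbitrary distribution $\mathbb P$ on $\mathcal X\times\{\pm1\}$. The *robust 0-1 loss* of a classifier $h:\mathcal X\to\{\pm1\}$ and its risk are
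$$
\ell_r(y,x,h)=\mathbb 1\{\exists z\in\mathcal X:\ \|z-x\|\le r,\ h(z)\ne y\},\qquad \mathcal R_r(h)=\mathbb E\,\ell_r(Y,X,h).
$$
Thus $\mathcal R_0(h)$ is the ordinary classification error. For $w\in\mathbb S$, put
$$
\mathcal R_\gamma(w)=\mathbb P(Y\,w\cdot X\le\gamma),\qquad \mathcal R^*_\gamma=\inf_{w\in\mathbb S}\mathcal R_\gamma(w).
$$
By Bao et al. (2020, Proposition 1), $\mathcal R_\gamma(w)$ is the robust risk at radius $\gamma$ of the linear model $x\mapsto w\cdot x$, when the value zero counts as an error.

A number or vector has *$b$ bits* if its coordinates are integer multiples of $2^{-b}$. All constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$, including degrees, are absolute. Running time counts arithmetic operations, elementary functions, comparisons, and draws from $\mathbb P$ or from the uniform or Gaussian distribution. Rounding is carried out by binary search.

## 3 Learners for Robust and Standard Classification

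One definition covers both problems.

**Definition 1.** Let $0\le r\le\gamma$ and $\alpha\ge1$. An *$(r,\gamma)$-learner with factor $\alpha$* receives $\varepsilon,\delta\in(0,1)$ and samples from an arbitrary $\mathbb P$. With probability at least $1-\delta$, it returns a deterministic classifier $h$ such that
$$
\mathcal R_r(h)\le\alpha\,\mathcal R^*_\gamma+\varepsilon .
$$
Its *cost* is a common upper bound on its running time and on the time to evaluate $h$.

A $(0,0)$-learner is a standard agnostic learner for linear models. A $(0,\tau)$-learner with $\tau>0$ is weaker, since it competes only with the best $\tau$-margin error. We call both *standard learners*; nothing is required of their robustness. A $(\gamma,\gamma)$-learner with factor 1 makes the robust excess risk over linear models at most $\varepsilon$. This is what a consistent surrogate is meant to achieve, except that $h$ need not be linear.

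## 4 Related Work

**Surrogate losses.** Beyond the results for linear models cited above, Meunier et al. (2022) and Frank and Niles-Weed (2023) studied calibration and consistency over all measurable functions. These works concern the minimizers of one fixed loss and do not address computation.

**Robust learning of linear models.** Montasser, Goel, Diakonikolas and Srebro (2020) gave efficient algorithms for the realizable case and for random label noise, and asked about the agnostic case. Diakonikolas, Kane and Manurangsi (2019, 2020) gave proper agnostic algorithms, with running time exponential in $(\gamma-r)^{-2}$, and lower bounds for proper learners. Lange and Vasilyan (2025) and Lange, Marcussen and Vasilyan (2026) modified polynomial regression so that its output is robust. They assume log-concave or Gaussian marginals and control the mass near the decision boundary up to a constant factor.

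**Reductions.** The closest work is that of Montasser, Hanneke and Srebro (2020), who asked when robust learning reduces efficiently to a black-box standard learner. Their reduction applies to general classes, but it assumes realizability and enumerates a finite perturbation set. Ashtiani, Pathak and Urner (2023) analyzed training on perturbed data followed by smoothing. Their guarantee for this method assumes realizability and loses a factor $(\gamma/(\gamma-r))^{O(d)}$ in sample size, and they showed that the method can fail when $r=\gamma$. For general classes, robust learning can be computationally harder than standard learning (Bubeck et al., 2019; Degwekar et al., 2019). We know of no earlier polynomial-time reduction to an improper agnostic learner that preserves the radius.

**Techniques.** We use Gaussian smoothing (Lecuyer et al., 2019; Cohen et al., 2019), the maximum loss over noisy copies of an example (Gong et al., 2021), multiplicative weights over a finite perturbation set (Feige et al., 2015), and threshold rounding (Kalai et al., 2008). Projection onto principal components and the successive guessing of directions appear in Diakonikolas et al. (2019). Narrowing a cap around the optimal vector resembles localization (Awasthi et al., 2017). Our way of extracting a direction from rare Gaussian events is inspired by computational concentration of measure (Etesami et al., 2020). The new ingredients are the multiscale surrogate, the dichotomy in Lemma 5, and the pruning of guesses by a vote.

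## 5 A Noise-Injection Surrogate Loss

Fix $0\le r<\gamma<1$, an accuracy $\eta\in(0,1/10)$, and a failure probability $\delta_0\in(0,1)$. Put
$$
\rho=\sqrt{\gamma^2-r^2},\qquad t=\sqrt{32\ln(1/\eta)}>8,\qquad K=2\cdot48^2,\qquad \theta_{\min}=\sqrt{\frac{\gamma-r}{2K\gamma}},
$$
and $\Lambda=\eta^{-1}\ln(3/\rho)\ln(3/\delta_0)$. Since $\rho^2\le2\gamma(\gamma-r)$, we have
$$
\gamma\theta_{\min}\ge\rho/(2\sqrt K).\tag{1}
$$

The surrogate depends on a guess $p$ of the optimal weight vector and on the presumed error $\theta$ of this guess.

**Definition 2.** A *frame* consists of $p\in\mathbb S$, $\theta\in[\theta_{\min}/2,\sqrt2]$, and one of two modes, which sets two parameters:
$$
\textit{cautious: }\ \gamma_*=\gamma,\ \ R=t/2;\qquad\qquad \textit{bold: }\ \gamma_*=\gamma(1+\theta^2/8),\ \ R=96t .
$$
A cautious frame *fits* $w\in\mathbb S$ if $\|w-p\|\le\theta$. A bold frame fits $w$ if $\theta/2\le\|w-p\|\le\theta$.

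Given a frame, let $\Pi=I-pp^\top$ and $N=\lceil t^2e^{R^2}\rceil=\mathrm{poly}(1/\eta)$. Define the scales and their noise levels by
$$
\mathcal D=\{\gamma2^{-j}: j\ge1,\ \gamma2^{-j}>\gamma\theta^2/48\},\qquad \sigma_\Delta=\frac{\Delta}{4t\theta}\quad(\Delta\in\mathcal D).
$$
Relative to an example $(x,y)$, the *height* of a point $z$ is $s(z)=\gamma_*+y\,p\cdot(z-x)$. The *anchors* at scale $\Delta$ are the seven points $a\in x+\mathbb Rp$ with $p\cdot a\in\Delta\mathbb Z$ and $s(a)\in[\Delta,8\Delta)$.

**Definition 3.** Draw $g_1,\dots,g_N$ independently from $\mathcal N(0,I_d)$. The *bag* of $(x,y)$ is the family of the $7|\mathcal D|N$ points
$$
a-y\,\sigma_\Delta\Pi g_i\qquad(\Delta\in\mathcal D,\ \ a\text{ an anchor at scale }\Delta,\ \ i\in[N]).
$$
The *bag loss* of $f:\mathbb R^d\to\{\pm1\}$ is 1 if $f\ne y$ at some point of the bag, and 0 otherwise. Its expectation over the example and the noise is $\mathcal R_{\rm bag}(f)$.

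We turn $f$ into a classifier $h_f$ as follows. Draw and store $M$ standard Gaussian vectors $g'_1,\dots,g'_M$. Let $\bar f_\Delta(u)$ be the majority of the values $f(u+\sigma_\Delta\Pi g'_l)$, $l\in[M]$. Given $z\in\mathcal X$, round it to the nearest point $\hat z$ of $\frac{\gamma-r}{\sqrt d}\mathbb Z^d$, and form two *probes* at each scale:
$$
u^+_\Delta=\Pi\hat z+\Delta\big(\lceil p\cdot\hat z/\Delta\rceil+1\big)p,\qquad u^-_\Delta=\Pi\hat z+\Delta\big(\lfloor p\cdot\hat z/\Delta\rfloor-1\big)p .
$$
Find the largest $\Delta\in\mathcal D$ with $\bar f_\Delta(u^+_\Delta)=\bar f_\Delta(u^-_\Delta)$, and let $h_f(z)$ be this common value. If there is no such scale, set $h_f(z)=+1$.

Call $(x,y)$ *certified* for $f$ if $\Pr_g[f(a+\sigma_\Delta\Pi g)\ne y]\le e^{-R^2}/16$ for every scale $\Delta$ and each of its anchors $a$, where $g\sim\mathcal N(0,I_d)$. The first lemma relates the bag loss to the robust loss. It holds for every $f$ and every frame.

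**Lemma 4.** An example that is not certified has bag loss 0 with probability at most $\eta^2$. Moreover, for a suitable $M=O(d\ln(3d/\rho)+\ln(1/\delta_0))$, the following holds with probability at least $1-\delta_0$ over the stored vectors. For all certified $(x,y)$ and all $z\in\mathcal X$ with $\|z-x\|\le r$, we have $h_f(z)=y$ in each of these cases:

1. the frame is bold;
2. the frame is cautious and $\theta\le\theta_{\min}$;
3. the frame is cautious and $\|y(x-\hat z)/\gamma-p\|\ge96\theta$.

A bold frame thus protects against all attacks, while a cautious frame may miss those aimed close to $p$. The second lemma describes how well a standard learner minimizes the bag loss.

**Lemma 5.** There are absolute constants $c_0>0$ and $\lambda\in(1/2,1)$ with the following property. Let $\mathcal A$ be a $(0,\tau)$-learner with factor $\alpha$, where $\tau\le c_0\min\{\rho,d^{-1/2}\}$. There is a procedure TRAIN that takes a frame, calls $\mathcal A$ at most $\mathrm{poly}(\Lambda)$ times, and returns a classifier $f$. On a bold frame it also returns a list of $\mathrm{poly}(\Lambda)$ unit vectors. If the frame fits $w$, then with probability at least $1-\delta_0$:

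1. on a cautious frame, $\mathcal R_{\rm bag}(f)\le\alpha\mathcal R_\gamma(w)+6\alpha\eta$;
2. on a bold frame, either the same bound holds, or the list contains a vector $p'$ with $\|p'-w\|\le\lambda\theta$.

The calls use accuracy $\eta$, failure probability $\delta_0/\mathrm{poly}(\Lambda)$, and inputs with $O(\ln(3d/\rho))$ bits. If they have cost $T$, then TRAIN takes time $\mathrm{poly}(d,\Lambda)\,T^2$.

## 6 Robust Learning is No Easier than Standard Learning

We begin with the simple direction. A large radius does not make the problem easier, even though the benchmark then has a large margin.

**Theorem 6.** Let $0<r\le\gamma<1$ and $\rho=\sqrt{\gamma^2-r^2}$. One call to an $(r,\gamma)$-learner in dimension $d+1$ yields a $(0,\rho/(1-r))$-learner in dimension $d$ with the same factor.

*Proof.* Replace $(x,y)$ by $(x',y)$, where $x'=((1-r)x,\ yr)$ lies in the unit ball. If the learner returns $h$, output $x\mapsto h((1-r)x,0)$. The point $((1-r)x,0)$ is at distance $r$ from $x'$. Hence the error of the output is at most the robust risk of $h$ on the new distribution.

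It remains to compare the benchmarks. Fix $w\in\mathbb S$. If $r<\gamma$, the unit vector $w'=(\rho w,r)/\gamma$ satisfies $y\,w'\cdot x'>\gamma$ exactly when $y\,w\cdot x>\rho/(1-r)$.

If $r=\gamma$, take $w'_u=(uw,1)/\sqrt{1+u^2}$. Whenever $y\,w\cdot x>0$, we have $y\,w'_u\cdot x'>\gamma$ for all small $u>0$. By dominated convergence, the upper limit of the $\gamma$-margin error of $w'_u$ as $u\downarrow0$ is at most $\mathcal R_0(w)$. ∎

## 7 Robust Learning is No Harder than Standard Learning

The main result is the converse.

**Theorem 7.** There is an absolute constant $c>0$ such that the following holds. Let $0\le r<\gamma<1$, $\rho=\sqrt{\gamma^2-r^2}$, $\alpha\ge1$ and $\varepsilon,\delta\in(0,1)$. Let $\mathcal A$ be a $(0,\tau)$-learner with factor $\alpha$ in dimension $d$, where $0\le\tau\le c\rho\sqrt{\varepsilon/\alpha}$. There is an algorithm that, for every distribution $\mathbb P$, returns with probability at least $1-\delta$ a deterministic classifier $h$ with
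$$
\mathcal R_r(h)\le\alpha\,\mathcal R^*_\gamma+\varepsilon .
$$
It calls $\mathcal A$ at most
$$
Q=\mathrm{poly}\big(\alpha/\varepsilon,\ \ln(3/\rho),\ \ln(3/\delta)\big)
$$
times, with accuracy $\varepsilon/(15\alpha)$, failure probability at least $\delta/Q$, and inputs with $O(\ln(3d/\rho))$ bits. If these calls have cost $T$, its own cost is $\mathrm{poly}(d,Q)\,T^2$.

*Proof (Sketch).* We maintain a list of guesses, one of which is within $\theta$ of a nearly optimal $w$. Run TRAIN on the bold frame of every guess. By Lemmas 4 and 5, either we obtain a good robust classifier, or the enlarged list has a guess within $\lambda\theta$ of $w$. Once $\theta\le\theta_{\min}$, a cautious frame finishes the job. Without further care, however, the list would grow exponentially in $\ln(1/\rho)$.

To prevent this, run TRAIN on the cautious frames and rank the guesses by bag risk. Suppose that $1/\eta$ guesses, pairwise more than $192\theta$ apart, rank ahead of the correct one. Any attack is aimed close to at most one of them, so a vote among their classifiers is robust. Otherwise, about $1/\eta$ guesses suffice to locate $w$ within $193\theta$. A constant number of bold rounds recovers the factor 193 and halves $\theta$. ∎

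Since the overhead is polylogarithmic in $1/\rho$, the gap between the radii can be closed.

**Corollary 8.** Suppose that $X$ and $\gamma\in(0,1)$ have $b$ bits. A $(0,0)$-learner with factor $\alpha$ in dimension $d$ yields a $(\gamma,\gamma)$-learner with factor $\alpha$ in dimension $d$, of cost
$$
\mathrm{poly}\big(d,\ b,\ \alpha/\varepsilon,\ \ln(3/\delta)\big)\,T^2 .
$$
Here $T$ is the cost of the given learner on inputs with $O(d(b+\ln d))$ bits, at the accuracy and failure probability of Theorem 7. Conversely, a $(\gamma,\gamma)$-learner for inputs with $2b$ bits in dimension $d+1$ yields a $(0,0)$-learner for inputs with $b$ bits in dimension $d$.

**Remark.** The radius is also almost exact for real-valued inputs. Take $\gamma=r+u$, so that $\rho\ge u$ and $Q$ is polylogarithmic in $1/u$. For every distribution, $\mathcal R^*_{r+u}\downarrow\mathcal R^*_r$ as $u\downarrow0$, because $\mathcal R_{r+u}(w)\downarrow\mathcal R_r(w)$ for each $w$. Moreover, $\int_0^{1-u}(\mathcal R^*_{r+u}-\mathcal R^*_r)\,dr\le u$. Hence $\mathcal R^*_{r+u}\le\mathcal R^*_r+\varepsilon$ for all $r\in(0,1-u)$ outside a set of measure at most $u/\varepsilon$.

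## 8 Examples

### 8.1 Convex Surrogates

Shalev-Shwartz, Shamir and Sridharan (2011) minimize the absolute loss over a ball in a reproducing kernel Hilbert space. After thresholding, this is a $(0,\tau)$-learner with factor 1 for every $\tau>0$. For fixed accuracy its cost is $\mathrm{poly}(d,\ln(3/\delta))\exp(O(\tau^{-1}\ln(3/\tau)))$.

Use this learner in Theorem 7, with $\gamma_n\downarrow r$, $\varepsilon_n\downarrow0$ and $\sum_n\delta_n<\infty$. By the remark above, the outputs satisfy
$$
\limsup_{n\to\infty}\mathcal R_r(h_n)\le\mathcal R^*_r\quad\text{almost surely, for every distribution.}
$$
Every model fitted along the way minimizes an ordinary convex loss on noisy, reweighted data. This is compatible with the negative results of Bao et al. (2020) and Awasthi et al. (2021), which concern one loss minimized over linear models. For fixed $\varepsilon$ and $\delta$, the cost is $\mathrm{poly}(d)\exp(O(\rho^{-1}\ln(3/\rho)))$.

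### 8.2 Upper and Lower Bounds on Running Time

Standard agnostic learning of linear models is believed to require superpolynomial time (Daniely, 2016). Corollary 8 remains informative in that regime, because it keeps the dimension fixed and only squares the cost. For example, suppose that a standard learner has cost $2^{O(d^{a})}\mathrm{poly}(b,\ln(3/\delta))$ for some $a>0$ at each fixed accuracy. Then so does a robust learner at the exact radius. In the other direction, any lower bound for standard learning applies to robust learning at, say, radius $1/2$.

## 9 Conclusion

For linear benchmarks and $\ell_2$-perturbations, robust and standard agnostic learning are equivalent up to polynomial overhead. The failure of surrogate losses in this setting therefore does not reflect an additional computational obstacle.

The degree of our polynomial is very large, and we do not propose the algorithm for practical use. The proof also relies on the Euclidean norm, through Gaussian smoothing and through the curvature of the ball. We do not know whether a similar reduction exists for $\ell_\infty$-perturbations.

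---

# Appendix

## Index

- **Appendix A:** Gaussian inequalities (Lemma 9), recovery of a direction (Lemma 10), and dimension reduction (Lemma 11).
- **Appendix B:** Proofs of Lemma 4 (§B.1), Lemma 5 (§B.2), Theorem 7 (§B.3), and Corollary 8 (§B.4).

## A Useful Lemmas

Let $G\sim\mathcal N(0,I_d)$, and let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. For $u\ge0$ we use the classical bounds
$$
u\bar\Phi(u)\le\varphi(u)\le(u+1)\bar\Phi(u),\qquad \bar\Phi(u)\le e^{-u^2/2},\qquad \Pr[\|G\|>\sqrt d+u]\le e^{-u^2/2}.
$$
Recall that $e^{-t^2/32}=\eta$. In both modes, $N\le e^{9217t^2}$.

The two inequalities in the next lemma are standard.

**Lemma 9.**

1. For a measurable set $E$ and $\xi\in\mathbb R^d$, $\ \Pr[G+\xi\in E]\le\big(e^{\|\xi\|^2}\Pr[G\in E]\big)^{1/2}$.
2. Let $\chi:\mathbb R^d\to[0,1]$ be measurable, $\mu=\mathbb E\chi(G)>0$ and $m=\mathbb E[\chi(G)G]$. Then $\|m\|\le\sqrt\mu$ and $\|m\|\le\mu\sqrt{2\ln(1/\mu)}$.

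*Proof.* The density ratio $e^{\xi\cdot G-\|\xi\|^2/2}$ has second moment $e^{\|\xi\|^2}$, so part 1 follows from the Cauchy–Schwarz inequality.

For a unit vector $v$, the same inequality gives $v\cdot m\le(\mathbb E\chi^2)^{1/2}\le\sqrt\mu$. For $s>0$, Jensen's inequality gives
$$
e^{s\,v\cdot m/\mu}\le\mathbb E[\chi(G)e^{s\,v\cdot G}]/\mu\le e^{s^2/2}/\mu .
$$
Take logarithms and optimize over $s$. ∎

The next lemma says that a selection rule that favors the tail in an unknown direction reveals this direction.

**Lemma 10.** Let $\chi:\mathbb R^d\to[0,1]$ and $v\in\mathbb S$ satisfy
$$
\mu:=\mathbb E\chi(G)\ge e^{-9217t^2},\qquad \mathbb E\big[\chi(G)\mathbb 1\{v\cdot G\ge t\}\big]\ge\eta\mu .
$$
Suppose that for any $g$ we can toss a coin with success probability $\chi(g)$. Then with $\mathrm{poly}(d,\Lambda)$ operations and tosses, and without knowing $v$, we can compute $\mathrm{poly}(\Lambda)$ unit vectors with the following property. With probability at least $1-\delta_0/3$, one of them, $q$, satisfies $q\cdot v\ge\kappa:=1/2400$.

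*Proof.* Write $G=(U+V)/\sqrt2$ with independent standard Gaussian vectors $U,V$, and define
$$
\mu(u)=\mathbb E\,\chi\Big(\frac{u+V}{\sqrt2}\Big),\qquad m(u)=\mathbb E\Big[\chi\Big(\frac{u+V}{\sqrt2}\Big)V\Big],
$$
$$
W(u)=\mathbb 1\{\sqrt2\,v\cdot u\ge t\}\Big(\sqrt2\,v\cdot m(u)-\frac t4\mu(u)\Big).
$$
Let $Z=v\cdot G$ and $Z'=v\cdot(U-V)/\sqrt2$. Then $Z'$ is standard normal and independent of $G$. Also $\sqrt2\,v\cdot U=Z+Z'$ and $\sqrt2\,v\cdot V=Z-Z'$. Integrating over $Z'$ gives
$$
\mathbb EW(U)=\mathbb E\big[\chi(G)\mathbb 1\{Z+Z'\ge t\}(Z-Z'-t/4)\big]=\mathbb E[\chi(G)H(t-Z)],
$$
where $H(s)=(3t/4-s)\bar\Phi(s)-\varphi(s)$. Since $t>8$, the following bounds hold.

- If $s\le0$, then $H(s)\ge3t/8-1\ge t/4$.
- If $0<s\le t/4$, then $3t/4-s\ge s+1$, so $H(s)\ge0$.
- If $s>t/4$, then $H(s)\ge-2\varphi(s)\ge-e^{-t^2/32}=-\eta$.

Therefore $\mathbb EW(U)\ge(t/4)\eta\mu-\eta\mu\ge\eta\mu$. We also have $W\le\sqrt2\,\mathbb E(v\cdot V)_+\le1$. Hence $W(U)\ge\eta\mu/2$ with probability at least $\eta\mu/2$.

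Fix $u$ with $W(u)\ge\eta\mu/2$. Then
$$
v\cdot m(u)\ge\frac{t\,\mu(u)}{4\sqrt2}\qquad\text{and}\qquad\|m(u)\|\ge\frac{\eta\mu}{2\sqrt2}.
$$
By Lemma 9, $\mu(u)\ge\|m(u)\|^2\ge(\eta\mu)^2/8$, and so
$$
\|m(u)\|\le\mu(u)\sqrt{2\ln\big(8/(\eta\mu)^2\big)}\le200\,t\,\mu(u).
$$
Thus $v\cdot m(u)/\|m(u)\|\ge1/1200$. An estimate of $m(u)$ with error at most $\eta\mu/15000\le\|m(u)\|/5000$ changes the normalized vector by at most $1/2500$. The normalized estimate $q$ then satisfies $q\cdot v\ge\kappa$.

The algorithm draws $\mathrm{poly}(\Lambda)$ values of $U$. Since $1/(\eta\mu)\le\mathrm{poly}(1/\eta)$, one of them has $W(U)\ge\eta\mu/2$ with probability at least $1-\delta_0/6$. For each value $u$, it estimates $m(u)$ by averaging independent copies of $V$ times the outcome of a toss at $(u+V)/\sqrt2$. The coordinates of these copies are sub-Gaussian. Hence $\mathrm{poly}(d,\Lambda)$ copies make all estimates accurate enough with probability at least $1-\delta_0/6$. The algorithm returns the nonzero estimates, normalized. ∎

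**Lemma 11.** Let $d'=\lceil4/(\eta\rho^2)\rceil<d$ and $\gamma'=\sqrt{\gamma^2-\rho^2/2}$. In time $\mathrm{poly}(d,\Lambda)$ we can find a subspace $E$ of dimension $d'$ with the following property. With probability at least $1-\delta_0$,
$$
\inf_{w\in\mathbb S\cap E}\mathcal R_{\gamma'}(w)\le\mathcal R_\gamma^*+\eta .
$$

*Proof.* Let $\Sigma=\mathbb E[XX^\top]$. By sampling and approximate diagonalization, compute the spectral decomposition of a positive semidefinite $\hat\Sigma$ with trace at most 1 and $\|\hat\Sigma-\Sigma\|_{\rm op}\le\eta\rho^2/4$. This takes time $\mathrm{poly}(d,\Lambda)$ because $1/(\eta\rho^2)<d$. Let $E$ be spanned by its top $d'$ eigenvectors. The remaining eigenvalues are at most $1/d'$, so $\mathbb E(v\cdot X)^2\le\eta\rho^2/2$ for every unit $v\perp E$.

Write any $w\in\mathbb S$ as $a_1w_1+a_2w_2$, with unit vectors $w_1\in E$ and $w_2\perp E$, and with $a_1,a_2\ge0$. By Markov's inequality, $(w_2\cdot X)^2\le\rho^2/2$ with probability at least $1-\eta$. If this holds and $Y\,w\cdot X>\gamma$, the Cauchy–Schwarz inequality gives $\gamma^2<(Y\,w_1\cdot X)_+^2+\rho^2/2$. Hence $Y\,w_1\cdot X>\gamma'$. ∎

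## B Deferred Proofs

### B.1 Proof of Lemma 4

If an example is not certified, some anchor has error probability above $e^{-R^2}/16$. All $N$ noisy copies of that anchor are classified correctly with probability at most $\exp(-Ne^{-R^2}/16)\le e^{-t^2/16}=\eta^2$.

There are at most $(2+2\sqrt d/(\gamma-r))^d$ possible points $\hat z$, each with $2|\mathcal D|$ probes. Here $\gamma-r\ge\rho^2/2$ and $|\mathcal D|=O(\ln(3/\rho))$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta_0$ we have
$$
\Pr_g[f(u+\sigma_\Delta\Pi g)=y]\ge3/4\quad\Longrightarrow\quad\bar f_\Delta(u)=y\tag{2}
$$
for all scales $\Delta$, all probes $u$ at that scale, and both labels $y$. Assume (2).

Let $(x,y)$ be certified and $\|z-x\|\le r$, so that $\|\hat z-x\|\le(\gamma+r)/2$. Put $s=s(\hat z)$ and $\xi=\Pi(\hat z-x)$. Since $y\,p\cdot(x-\hat z)=\gamma_*-s\in[-\gamma,\gamma]$ and $\gamma\le\gamma_*\le5\gamma/4$, we have $s\le9\gamma/4$ and
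$$
\|\xi\|^2\le\gamma^2-(\gamma_*-s)^2\le2\gamma\,(\gamma-\gamma_*+s)\le2\gamma s.\tag{3}
$$

Next we bound $s$ from below.

- In case 1, $s\ge\gamma_*-\gamma=\gamma\theta^2/8$.
- In case 2, $s\ge(\gamma-r)/2=K\gamma\theta_{\min}^2\ge K\gamma\theta^2$.
- In case 3, the vector $q=y(x-\hat z)/\gamma$ has norm at most 1. Hence $2K\theta^2=(96\theta)^2\le\|q-p\|^2\le2-2\,p\cdot q=2s/\gamma$, and again $s\ge K\gamma\theta^2$.

In all cases $s\in[\gamma\theta^2/8,\,9\gamma/4]$, so there is a scale $\Delta_*\in\mathcal D$ with $s\in[3\Delta_*,6\Delta_*)$. By (3), $\|\xi\|\le s\sqrt{2\gamma/s}$. This is at most $4s/\theta$ on a bold frame and at most $s/(48\theta)$ on a cautious one. Since $s<24t\theta\sigma_{\Delta_*}$, both modes give
$$
\|\xi\|\le R\,\sigma_\Delta\qquad\text{for all }\Delta\ge\Delta_* .
$$

Write $u^y_\Delta$ for the probe with the sign of $y$. For $\Delta\ge\Delta_*$, its height lies in $[s+\Delta,s+2\Delta)\subset[\Delta,8\Delta)$. The height of $u^{-y}_{\Delta_*}$ lies in $(s-2\Delta_*,s-\Delta_*]\subset[\Delta_*,8\Delta_*)$. Each of these probes therefore equals $a+\xi$ for an anchor $a$ at its scale.

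By Lemma 9 with shift $\xi/\sigma_\Delta$, the probability that $f$ errs on a noisy copy of such a probe is at most $(e^{R^2}e^{-R^2}/16)^{1/2}=1/4$. By (2), $\bar f_\Delta$ equals $y$ at each of them.

Thus the two probes agree on $y$ at scale $\Delta_*$. At any larger scale, one probe has value $y$, so they can agree only on $y$. Hence $h_f(z)=y$. ∎

### B.2 Proof of Lemma 5

**Step 1: the procedure.** Let $\tau_0=c_0\min\{\rho,d^{-1/2}\}$ and $Az=\Pi z+\theta^{-1}(p\cdot z)p$. Let $\psi(z)$ be $Az/\|Az\|$ with its coordinates rounded toward zero to $O(\ln(3d/\rho))$ bits, so that the rounding error has norm at most $\tau_0$. Set $\psi(0)=0$. Then $\psi(z)\in\mathcal X$.

Let $B=7|\mathcal D|N$ and $J=\lceil2\eta^{-2}\ln B\rceil$. For $j=1,\dots,J$, define a distribution $\mathbb P_j$ as follows.

1. Draw $(x,y)\sim\mathbb P$ and its bag.
2. For each point $z$ of the bag, let $n_j(z)$ be the number of $l<j$ with $f_l(\psi(z))\ne y$.
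3. Select one point $z$ with probability proportional to $(1+\eta)^{n_j(z)}$, and output $(\psi(z),y)$.

Let $f_j$ be the output of $\mathcal A$ on $\mathbb P_j$, with accuracy $\eta$ and failure probability $\delta_0/(3J)$.

For $l\in[J]$, let $f^{(l)}(z)=+1$ if at least $l$ of the values $f_1(\psi(z)),\dots,f_J(\psi(z))$ are $+1$, and $-1$ otherwise. Estimate each $\mathcal R_{\rm bag}(f^{(l)})$ within $\eta$ from fresh samples, with total failure probability $\delta_0/3$. Return the classifier $f$ with the smallest estimate. Below we assume that all calls and estimates succeed.

A call draws at most $T$ samples, and each sample needs at most $JB$ evaluations of earlier classifiers. The time is thus $\mathrm{poly}(d,\Lambda)T^2$.

**Step 2: the bag risk.** Fix an example and its bag. Let $n=\max_z n_{J+1}(z)$, and let $e_j$ be the probability that $f_j\circ\psi$ errs on the point selected in round $j$. The total weight starts at $B$ and is multiplied by $1+\eta e_j$ in round $j$. Hence
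$$
n\ln(1+\eta)\le\ln B+\eta\sum_je_j .
$$
Using $\ln(1+\eta)\ge\eta-\eta^2/2$ and $n\le J$, we get $n/J\le J^{-1}\sum_je_j+\eta$.

Exactly $n$ of the classifiers $f^{(l)}$ have loss 1 on this bag: those with $l>J-n$ if $y=+1$, and those with $l\le n$ if $y=-1$. Take expectations and allow $2\eta$ for the selection of $f$. With the guarantee of $\mathcal A$, this gives
$$
\mathcal R_{\rm bag}(f)\le\frac1J\sum_{j=1}^J\mathbb P_j(f_j(X)\ne Y)+3\eta\le\frac\alpha J\sum_{j=1}^J\mathcal R^*_\tau(\mathbb P_j)+4\eta,\tag{4}
$$
where $\mathcal R^*_\tau(\mathbb P_j)$ is the best $\tau$-margin error under $\mathbb P_j$.

**Step 3: a linear model for the bags.** Suppose that the frame fits $w$. Let $v=\Pi w/\|\Pi w\|$, or $v=0$ if $\Pi w=0$. Let $\tilde w=(w\cdot p)p+\Pi w/\theta$, which is nonzero. We claim that a bag point $z=a-y\sigma_\Delta\Pi g$ satisfies $y\,\tilde w\cdot\psi(z)>\tau\|\tilde w\|$ whenever
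$$
y\,w\cdot x>\gamma,\qquad v\cdot g<t,\qquad\|g\|\le\sqrt d+200t.\tag{5}
$$

We have $\|\Pi w\|=\|\Pi(w-p)\|\le\theta$, so $\|\tilde w\|\le\sqrt2$. Also $w\cdot p=1-\|w-p\|^2/2$ lies in $[0,\gamma/\gamma_*]$. On a bold frame, the upper bound holds because $1-\theta^2/8\le(1+\theta^2/8)^{-1}$. Since $s(a)\ge\Delta$ and $\Delta<\gamma_*$,
$$
y\,w\cdot a=y\,w\cdot x+(s(a)-\gamma_*)\,w\cdot p>\gamma+(\Delta-\gamma_*)\frac{\gamma}{\gamma_*}\ge\frac{4\Delta}5 .
$$
The noise subtracts $\sigma_\Delta\|\Pi w\|\,v\cdot g\le\Delta/4$. Hence, using (1),
$$
m:=y\,\tilde w\cdot Az=\frac{y\,w\cdot z}{\theta}\ge\frac\Delta{2\theta}\ge\frac{\gamma\theta}{96}\ge\frac{\rho}{384\sqrt K}.
$$

It remains to bound $\|Az\|$. Since $\sigma_\Delta\le m/(2t)$, we have $\|\Pi z\|\le1+\sigma_\Delta\|g\|\le1+101m\sqrt d$. For the component along $p$ there are two cases.

- If $\theta\le1$, then $w\cdot p\ge1/2$. From $(w\cdot p)(p\cdot z)=w\cdot z-\Pi w\cdot\Pi z$ we get $|p\cdot z|/\theta\le2(m+\|\Pi z\|)$.
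- If $\theta>1$, then $|p\cdot z|/\theta\le|p\cdot a|\le1+|s(a)-\gamma_*|\le5$.

In both cases $\|Az\|\le8+305m\sqrt d$. Therefore $m/(\|\tilde w\|\|Az\|)\ge3\tau_0$ if the absolute constant $c_0$ is small enough. Rounding costs at most $\tau_0$, which proves the claim.

**Step 4: the dichotomy.** Let $I\in[N]$ be the noise index of the selected point, and put
$$
\beta=\frac1J\sum_{j=1}^J\Pr[\,v\cdot g_I\ge t\text{ in round }j\,].
$$
The last condition of (5) fails for some $g_i$ with probability at most $Ne^{-20000t^2}\le\eta$. By (4) and Step 3,
$$
\mathcal R_{\rm bag}(f)\le\alpha\big(\mathcal R_\gamma(w)+\eta+\beta\big)+4\eta .
$$
The required bound follows if $\beta\le\eta$. On a cautious frame this always holds, since
$$
\beta\le Ne^{-t^2/2}\le2t^2e^{-t^2/4}\le\eta .
$$
This proves part 1.

Now let the frame be bold, and condition on $f_1,\dots,f_J$. For $g\in\mathbb R^d$, define a coin as follows. Draw $j\in[J]$ and $i\in[N]$ uniformly, and draw a fresh example. Form its bag with $g_i=g$ and with fresh Gaussian vectors in the other positions. Select a point as in round $j$. The toss succeeds if $I=i$. Its success probability $\chi(g)$ satisfies
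$$
\mathbb E\chi(G)=1/N,\qquad\mathbb E\big[\chi(G)\mathbb 1\{v\cdot G\ge t\}\big]=\beta/N .
$$
TRAIN runs the algorithm of Lemma 10 with this coin. For each resulting $q$, it adds to the list the normalization $p'$ of $p+(\kappa\theta/3)\Pi q$.

Since the bold frame fits $w$,
$$
\|\Pi w\|^2=(1-w\cdot p)(1+w\cdot p)\ge\|w-p\|^2/2\ge\theta^2/9 .
$$
In particular, $v$ is a unit vector. If $\beta>\eta$, then with probability at least $1-\delta_0/3$ some $q$ has $q\cdot v\ge\kappa$. For this $q$,
$$
\Big\|w-p-\frac{\kappa\theta}3\Pi q\Big\|^2\le\theta^2-\frac{2\kappa^2\theta}{3}\|\Pi w\|+\frac{\kappa^2\theta^2}9\le\Big(1-\frac{\kappa^2}9\Big)\theta^2 .
$$
The vector $p+(\kappa\theta/3)\Pi q$ has norm at least 1. Normalizing it is projection onto the unit ball, which does not increase its distance to $w$. Part 2 follows with $\lambda=\sqrt{1-\kappa^2/9}$. ∎

### B.3 Proof of Theorem 7

Set $\eta=\varepsilon/(15\alpha)$ and $k=\lceil1/\eta\rceil$. We first assume $\tau\le c_0\min\{\rho,d^{-1/2}\}$ and prove the bound $\alpha\mathcal R^*_\gamma+14\alpha\eta$. The last step removes this assumption.

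**The algorithm.** The algorithm *records* classifiers, each together with a randomized test on examples. The *score* of a recorded classifier is the probability that its test fails on an example drawn from $\mathbb P$. The test of a classifier $h_f$ fails when the bag loss of $f$ is 1.

Let $e_1$ be the first coordinate vector. Start with $\mathcal L=\{e_1,-e_1\}$, and let $\theta_n=2^{-n}\sqrt2$. For $n=0,1,\dots$, do the following.

1. **Train.** For each $p\in\mathcal L$, run TRAIN on the cautious frame $(p,\theta_n)$. If $\theta_n\le\theta_{\min}$, record all resulting classifiers $h_f$ and leave the loop.

2. **Prune.** Estimate the bag risks from step 1 within $\eta$. Scan $\mathcal L$ in increasing order of these estimates. Keep a guess if it is more than $192\theta_n$ away from all guesses kept so far. Stop when $k$ guesses are kept or the list ends.

3. **Vote.** If $k$ guesses were kept, let $h_1,\dots,h_k$ be their classifiers from step 1. For each $l\in[k]$, record the classifier $h^{(l)}$ that outputs $+1$ exactly when at least $l$ of the $h_i$ do. Its test runs the $k$ individual tests and counts the number $F$ of failures. It passes if $y=+1$ and $k-F-1\ge l$, or if $y=-1$ and $F+1<l$.

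4. **Refine.** Replace $\mathcal L$ by the kept guesses together with $\pm e_1$, and set $\theta=\min\{193\theta_n,\sqrt2\}$. While $\theta>\theta_{n+1}$, repeat the following. Run TRAIN on the bold frame $(p,\theta)$ for each $p\in\mathcal L$, and record the resulting classifiers $h_f$. Then add all returned vectors to $\mathcal L$ and replace $\theta$ by $\lambda\theta$.

Finally, estimate all scores within $\eta$ from fresh samples, and output the recorded classifier with the smallest estimate.

**Cost.** Every frame used has $\theta\in[\theta_{\min}/2,\sqrt2]$. By (1), there are $O(\ln(3/\rho))$ values of $n$. Step 4 starts with at most $k+2$ guesses. It has at most $\lceil\ln386/\ln(1/\lambda)\rceil$ iterations, an absolute constant, and each multiplies the size of the list by $\mathrm{poly}(\Lambda)$. Hence the list always has size $\mathrm{poly}(\Lambda)$.

In total there are $\mathrm{poly}(\Lambda)$ runs of TRAIN, constructions of $h_f$, and estimates. Given the past, each fails with probability at most $\delta_0$. Since $\Lambda$ depends only logarithmically on $\delta_0$, we can choose
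$$
\delta_0=\delta\big/\mathrm{poly}\big(1/\eta,\ \ln(3/\rho),\ \ln(3/\delta)\big)
$$
so that all succeed with probability at least $1-\delta/2$. This gives the stated bounds on calls and cost. We assume from now on that all succeed.

**Scores bound the robust risk.** We claim that if a recorded $h$ has $\ell_r(y,x,h)=1$, then its test passes on $(x,y)$ with probability at most $2\eta$. For classifiers recorded in steps 1 and 4, this follows from cases 2 and 1 of Lemma 4, respectively.

Consider $h^{(l)}$. Except with probability $k\eta^2\le2\eta$, the example is certified for each of the $k-F$ classifiers whose test passed. Suppose that this is so, and take any $z\in\mathcal X$ with $\|z-x\|\le r$. The rounded point $\hat z$ is the same for all $k$ classifiers. The kept guesses are more than $192\theta_n$ apart, so at most one is at distance less than $96\theta_n$ from $y(x-\hat z)/\gamma$. By case 3 of Lemma 4, at most $F+1$ of the values $h_i(z)$ differ from $y$. If the test of $h^{(l)}$ passes, it follows that $h^{(l)}(z)=y$. This proves the claim.

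Every recorded classifier therefore satisfies
$$
\mathcal R_r(h)\le\mathrm{score}(h)+2\eta.\tag{6}
$$

**Some score is small.** Fix $w\in\mathbb S$ with $\mathcal R_\gamma(w)\le\mathcal R^*_\gamma+\eta$; this is the vector to which we apply Lemma 5. Put $S_*=\alpha\mathcal R^*_\gamma+7\alpha\eta$. Suppose, for a contradiction, that every recorded classifier has score above $S_*+3\eta$. We show by induction that at the start of iteration $n$, the list contains a guess $p_n$ with $\|p_n-w\|\le\theta_n$.

For $n=0$, one of $\pm e_1$ has a nonnegative inner product with $w$, and so is within $\sqrt2$ of it.

Assume the statement for $n$, with $\theta_n>\theta_{\min}$. By Lemma 5, the cautious classifier of $p_n$ has bag risk at most $S_*$. Suppose that no kept guess is within $192\theta_n$ of $p_n$. Then the scan kept $k$ guesses before reaching $p_n$, and their classifiers all have bag risk at most $S_*+2\eta$. Given the outcomes of the individual tests, the test of $h^{(l)}$ fails for at most $F+1$ values of $l$. The average score of the $h^{(l)}$ is thus at most
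$$
\frac{\mathbb EF+1}{k}\le S_*+3\eta,
$$
which is excluded. Hence some kept guess is within $193\theta_n$ of $w$. Since $\pm e_1$ are also in the list, step 4 starts with a guess within $\theta$ of $w$.

Each iteration of step 4 preserves this property. Indeed, let $\|p-w\|\le\theta$. If $\|p-w\|<\theta/2$, then $p$ is already within $\lambda\theta$ of $w$. Otherwise the bold frame fits $w$. The score of its classifier exceeds $S_*$, so part 2 of Lemma 5 supplies a guess within $\lambda\theta$. Step 4 ends with $\theta\le\theta_{n+1}$, which completes the induction.

In the last iteration, step 1 records the cautious classifier of $p_n$. Its score is at most $S_*$ by Lemma 5, a contradiction.

Some recorded classifier therefore has score at most $S_*+3\eta$, and the output has score at most $S_*+5\eta$. By (6), its robust risk is at most
$$
S_*+7\eta\le\alpha\mathcal R_\gamma^*+14\alpha\eta .
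$$

**Removing the dimension from $\tau$.** Let $d'=\lceil4/(\eta\rho^2)\rceil$. If the absolute constant $c$ is small enough, the hypothesis $\tau\le c\rho\sqrt{\varepsilon/\alpha}$ implies
$$
\tau\le c_0\min\{\rho/\sqrt2,\ d'^{-1/2}\}.
$$
If $d\le d'$, the argument above applies directly.

Otherwise, compute the subspace $E$ of Lemma 11 and let $P_E$ be the orthogonal projection onto it. Run the algorithm in $E\cong\mathbb R^{d'}$ on the examples $(P_EX,Y)$, with radii $r$ and $\gamma'$. Here $\gamma'^2-r^2=\rho^2/2$, so the assumption on $\tau$ holds. The inputs to $\mathcal A$ are padded with zeros to dimension $d$.

If the result is $h'$, output $h=h'\circ P_E$. The projection maps $\mathcal X$ into the unit ball of $E$ and does not increase distances. Hence, with probability at least $1-\delta$,
$$
\mathcal R_r(h)\le\alpha(\mathcal R^*_\gamma+\eta)+14\alpha\eta=\alpha\mathcal R^*_\gamma+\varepsilon .\qquad∎
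$$

### B.4 Proof of Corollary 8

The converse is Theorem 6 with $r=\gamma$. For the forward direction, put
$$
\rho^2=\frac1{2\,(d+1)!\,4^{bd}},\qquad\bar\gamma=\sqrt{\gamma^2+\rho^2}.
$$
Since $\gamma\le1-2^{-b}$, we have $\bar\gamma<1$. Also $\ln(3/\rho)=O(d(b+\ln d))$. By Theorem 7 with radii $\gamma<\bar\gamma$ and $\tau=0$, it suffices to prove $\mathcal R^*_{\bar\gamma}\le\mathcal R^*_\gamma$.

Fix $w\in\mathbb S$. Let $\mathcal U$ be the finite set of vectors $u=yx$ with $(x,y)$ in the support of $\mathbb P$ and $w\cdot u>\gamma$. If $\mathcal U$ is empty, then $\mathcal R_\gamma(w)=1$ and there is nothing to prove for $w$.

Otherwise, let $u_0$ be the point of the convex hull of $\mathcal U$ closest to the origin, and let $\gamma_0=\|u_0\|$. Then $\gamma_0\ge w\cdot u_0>\gamma$. The unit vector $w_0=u_0/\gamma_0$ satisfies $w_0\cdot u\ge\gamma_0$ on $\mathcal U$.

The point $u_0$ is a convex combination $\sum_{i=1}^na_iu_i$ of affinely independent points of $\mathcal U$ on the hyperplane $w_0\cdot u=\gamma_0$. This hyperplane misses the origin, so the points are linearly independent and $n\le d$.

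Let $\Gamma=(4^b\,u_i\cdot u_j)_{i,j}$. This is a positive definite integer matrix whose entries are at most $4^b$ in absolute value. From $\Gamma a=4^b\gamma_0^2\mathbf 1$ and $\mathbf 1^\top a=1$, we obtain
$$
4^b\gamma_0^2=\frac{\det\Gamma}{\mathbf 1^\top\mathrm{adj}(\Gamma)\,\mathbf 1}.
$$
The denominator is a positive integer of size at most $n^2(n-1)!\,4^{b(n-1)}\le(d+1)!\,4^{b(d-1)}$. Since $4^b\gamma^2$ is an integer smaller than this fraction,
$$
\gamma_0^2-\gamma^2\ge\frac1{(d+1)!\,4^{bd}}>\rho^2 .
$$
Thus $w_0\cdot u>\bar\gamma$ on $\mathcal U$, so $\mathcal R_{\bar\gamma}(w_0)\le\mathcal R_\gamma(w)$. Taking the infimum over $w$ completes the proof. ∎
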